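\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbb A}
\newcommand{\bF}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\bL}{\mathbb L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bW}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the feedback synthesis for a stochastic\\
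heat equation with dynamical boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonaccorsi, Confortola and Mastrogiacomo proved that optimal boundary
controls exist, in the weak formulation, for a stochastic heat equation on
an interval with dynamical boundary conditions, and characterized them by a
feedback law. We give a short proof under their hypotheses: bounded Lipschitz
$C^1$ coefficients, bounded controls, costs of polynomial growth, a
differentiable final cost, and a differentiable Hamiltonian with a unique
minimizer. The noise may be degenerate. The proof includes existence and
uniqueness of the mild solution of the Hamilton--Jacobi--Bellman equation. It
needs neither Malliavin calculus nor the eigenfunctions of the generator. The
main step consists in switching off the boundary noise for a short time.

\smallskip\noindent
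\emph{Keywords}: stochastic heat equation, dynamical boundary conditions,
optimal feedback.

\noindent\emph{2020 MSC}: 93E20, 60H15, 49L20.
\end{abstract}

\section{Setting of the problem}

Consider a rod whose two ends store heat, so that the boundary values have an
evolution of their own. Noise acts in the interior and at the ends, and a
controller acts at the ends through the same channel as the noise. The
optimal control of this system was studied by Bonaccorsi, Confortola and
Mastrogiacomo \cite{BCM}, and our purpose is to simplify the proof of their
main theorem. Uncontrolled equations of this kind are treated in \cite{CS};
for boundary noise and control without a boundary dynamic, see \cite{DFT}.

For $t\in[0,T]$, $\xi\in(0,1)$ and $i=0,1$, the equations are
\begin{align*}
\partial_tu(t,\xi)&=\partial_\xi^2u(t,\xi)+f(t,\xi,u(t,\xi))
   +g(t,\xi,u(t,\xi))\dot W(t,\xi),\\
\partial_tu(t,i)&=-b_iu(t,i)+(-1)^i\partial_\xi u(t,i)
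   +\big(h(t)[z_t+\dot V_t]\big)_i .
\end{align*}
Here $b_0,b_1>0$, $\dot W$ is a space-time white noise, $V$ is an independent
Brownian motion in $\R^2$, $h(t)$ is a $2\times2$ matrix and $z$ is the
control.

Let $\cX=L^2(0,1)\times\R^2$ and $Pz=(0,z)$. On the domain
$D(\bA)=\{(u,u(0),u(1)):u\in H^2(0,1)\}$ put
\[
\bA\big(u,u(0),u(1)\big)=\big(u'',\ u'(0)-b_0u(0),\ -u'(1)-b_1u(1)\big).
\]
If $\bu\in\cX$ has first component $u$, write $g(t,\bu)$ for the function
$g(t,\cdot,u(\cdot))$, and likewise for $f$. Set $\bF(t,\bu)=(f(t,\bu),0)$,
$\bG(t,\bu)(y,w)=(g(t,\bu)y,h(t)w)$ and $\bW=(W,V)$. The system becomes
\begin{equation}\label{state}
\mathrm d\bu_s=[\bA\bu_s+\bF(s,\bu_s)]\dd s
 +\bG(s,\bu_s)[Pz_s\dd s+\mathrm d\bW_s],\qquad \bu_{t}=x\in\cX .
\end{equation}
The two preliminary results of \cite{BCM} are reproved in Sections
\ref{sec:gen} and \ref{sec:abs}, in the following form.

\begin{theorem}\label{th:gen}
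The operator $\bA$ is self-adjoint and generates an analytic contraction
semigroup. For $t>0$ the operator $e^{t\bA}$ is Hilbert--Schmidt, hence
compact.
\end{theorem}

\begin{theorem}\label{th:state}
Let $f,g,h$ be bounded and measurable, with $f,g$ uniformly Lipschitz in the
last variable. For every bounded predictable $z$, equation \eqref{state} has
a unique mild solution $\bu^z\in C([t,T];L^p(\Omega;\cX))$, $2\le p<\infty$.
\end{theorem}

Controls take values in a bounded set $\cZ\subset\R^2$, and the cost is
\[
J(t,x,z)=\E\Big[\int_{t}^T\lambda(s,\bu^z_s,z_s)\dd s+\phi(\bu^z_T)\Big].
\]
The formulation is weak: the probability space is chosen together with $z$.
The main theorem of \cite{BCM} (Theorem 3 there, given in detail at the end
of their Section 4) is as follows. Our precise statement is Theorem
\ref{th:main}.

\begin{theorem}\label{th:intro}
Under the differentiability, growth and unique-minimizer hypotheses listed in
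Assumptions \ref{A}, \ref{B} and \ref{C}, the Hamilton--Jacobi--Bellman
equation has a unique mild solution $v$. Every admissible control satisfies
$J\ge v$, with equality exactly when it obeys the feedback law determined by
$\bG^*\nabla v$. The closed loop equation has a weak solution, and this
solution is optimal.
\end{theorem}

The proof in \cite{BCM} uses form theory and an explicit description of the
eigenvalues and eigenfunctions of $\bA$ to verify the hypotheses of a theorem
of Fuhrman and Tessitore \cite[Theorem 7.2]{FT}. Most of the work lies in
that theorem. One differentiates a forward-backward system with respect to
its initial point, and then in the Malliavin sense, in order to identify the
martingale integrand $Z$ of the backward equation with $\bG^*\nabla v$. Later
accounts, such as \cite{BC} and \cite[Chapter 6]{FGS}, identify $Z$ through a
joint quadratic variation formula, which again rests on Malliavin calculus.
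The arguments known to us that avoid it require additive noise \cite{Ma,FG}
or a gradient with values in $D(\bA^*)$ \cite{FR}.

We use no result of these papers, and simplify the argument in three places.
\begin{enumerate}
\item Only the two boundary components of $Z$ enter the problem, and the
boundary noise is additive. We identify them by comparing the state with the
one obtained by setting $h=0$ on $[s-\varepsilon,s]$ (Lemma \ref{key}). This
Lipschitz estimate replaces all the Malliavin calculus.
\item The backward equation is never differentiated. The regularity of $v$ is
read from an exact formula for $v(t,y)-v(t,x)$, for which $L^2$ continuity of
$Z$ in the data suffices.
\item One pointwise inequality, \eqref{sup} below, replaces the spectral
analysis of $\bA$.
\end{enumerate}

Several ingredients are borrowed. The fixed point in Proposition
\ref{exist} is the backward equation of Pardoux and Peng \cite{PP} with its
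first unknown eliminated. Linearizing a difference of solutions and changing
measure is the device behind the comparison theorem in \cite{EPQ}. The notion
of solution, the fundamental relation \eqref{fund} and the construction of
the closed loop by Girsanov's theorem follow \cite{FT}. Modifying the noise
on an interval is akin to the decoupling of Geiss and Ylinen \cite{GY}, and
\eqref{sup} is the usual consequence of Agmon's inequality.

\section{Generation and smoothing properties}\label{sec:gen}

\subsection*{Proof of Theorem \ref{th:gen}}

We identify an element of $D(\bA)$ with its first component. Integration by
parts gives
\[
-\ip{\bA u}{y}=\int_0^1u'y'\dd\xi+b_0u(0)y(0)+b_1u(1)y(1),
\qquad u,y\in D(\bA),
\]
so $\bA$ is symmetric, nonpositive and injective. It maps the two-dimensional
space of affine functions into, hence onto, $\{0\}\times\R^2$. Since every
element of $L^2(0,1)$ is a second derivative, $\bA$ is onto. Its inverse is
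symmetric and everywhere defined, hence self-adjoint, and therefore $\bA$ is
self-adjoint.

By the spectral theorem $\bA$ generates an analytic contraction semigroup.
Moreover $u=e^{t\bA}x$ lies in $D(\bA)$ for $t>0$, and
$\int_0^1(u')^2\le-\ip{\bA u}{u}\le|x|^2/(4t)$. Hence, for all
$\xi\in[0,1]$,
\begin{equation}\label{sup}
u(\xi)^2=u(0)^2+2\int_0^\xi uu'\le(1+t^{-1/2})|x|^2 .
\end{equation}
This bounds the norm of the functional $x\mapsto(e^{t\bA}x)(\xi)$. In terms
of an orthonormal basis $(e_j)$ of $\cX$, it says that
\begin{equation}\label{sum}
\sum_j(e^{t\bA}e_j)(\xi)^2\le1+t^{-1/2}.
\end{equation}
Integrating against $\mathrm d\xi+\delta_0+\delta_1$ gives
$|e^{t\bA}|_{HS}^2\le3(1+t^{-1/2})$. \qed

\subsection*{Multiplication operators}

For $G\in L^2(0,1)$, let $e^{t\bA}M_G:L^2(0,1)\to\cX$ denote the adjoint of
$x\mapsto G\,e^{t\bA}x$. It is linear in $G$, and for bounded $G$ it is the
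map $y\mapsto e^{t\bA}(Gy,0)$. Integrating \eqref{sum} against
$G^2\dd\xi$ gives
\begin{equation}\label{HS}
|e^{t\bA}M_G|_{HS}^2\le(1+t^{-1/2})\,|G|_{L^2(0,1)}^2 .
\end{equation}

\section{The abstract equation}\label{sec:abs}

\begin{assumption}\label{A}
The functions $f,g:[0,T]\times[0,1]\times\R\to\R$ and
$h:[0,T]\to\R^{2\times2}$ are bounded and measurable, and $f,g$ are
$L$-Lipschitz in the last variable.
\end{assumption}

This is assumed from now on. A \emph{basis} is a filtered probability space
$(\Omega,\cF,(\cF_s),\PP)$ satisfying the usual conditions, together with a
cylindrical $(\cF_s)$-Wiener process $\bW=(W,V)$ on $\cX$. We write
$\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For $2\le p<\infty$, $\cC^p$ is
the Banach space of predictable processes in $C([0,T];L^p(\Omega;\cX))$.

Let $F,G,H$ be predictable processes, bounded in $L^p(\Omega)$, with values
in $\cX$, $L^2(0,1)$ and $\R^{2\times2}$ respectively. For $s\ge t$ put
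\[
I^t(F,G,H)_s=\int_t^se^{(s-r)\bA}F_r\dd r+\int_t^se^{(s-r)\bA}M_{G_r}\dd W_r
 +\int_t^se^{(s-r)\bA}PH_r\dd V_r ,
\]
and put $I^t_s=0$ for $s<t$. With $N_r=\|F_r\|_p+\|G_r\|_p+\|H_r\|_p$, the
Burkholder--Davis--Gundy and Minkowski inequalities and \eqref{HS} give, for
$s\ge t$,
\begin{equation}\label{basic}
\|I^t(F,G,H)_s\|_p^2\le C\int_t^s(s-r)^{-1/2}N_r^2\dd r
 \le 2C\,(s-t)^{1/2}\sup_{t\le r\le s}N_r^2 .
\end{equation}
Since $I^t_s=e^{(s-\sigma)\bA}I^t_\sigma+I^\sigma_s$ for
$t\le\sigma\le s$, the second bound shows that $I^t\in\cC^p$. The first
bound, with H\"older's inequality and Vitali's theorem, gives the following.
\begin{itemize}
\item[(a)] If $(F^n,G^n,H^n)\to0$ in measure on $\Omega\times[0,T]$ and is
bounded in $L^{2p}(\Omega)$ uniformly in $n$ and time, then
$I^0(F^n,G^n,H^n)\to0$ in $\cC^p$.
\end{itemize}
We shall also use the elementary stability of fixed points.
\begin{itemize}
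\item[(b)] If $\Phi_n,\Phi$ are contractions with a common constant $c<1$ and
fixed points $y_n,y$, then $|y_n-y|\le|\Phi_n(y)-\Phi(y)|/(1-c)$.
\end{itemize}

\subsection*{Proof of Theorem \ref{th:state}}

A mild solution of \eqref{state}, extended by $x$ before time $t$, is by
definition a solution of
\begin{equation}\label{mild}
\bu_s=e^{(s-t)^+\bA}x+I^t\big(\bF(\cdot,\bu)+Phz,\ g(\cdot,\bu),\ h\big)_s .
\end{equation}
Give $\cC^p$ the equivalent norm $\sup_se^{-\gamma s}\|\bu_s\|_p$. By
\eqref{basic}, the square of the Lipschitz constant of the right side is at
most $C\int_0^\infty r^{-1/2}e^{-2\gamma r}\dd r$. This is less than $1$ for
large $\gamma$. \qed

\subsection*{The uncontrolled process}

Let $\bu^{t,x}$ be the solution with $z=0$. As the limit of the Picard
iterates, it is adapted to the increments of $\bW$ after time $t$, and its
law does not depend on the basis.

The construction also works, on $[t,T]$, when $x$ is a \emph{random datum},
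that is, an $\cF_t$-measurable variable with all moments finite. We have
$\|\bu^{t,x}_s\|_p\le\|x\|_p+C_p$, and by uniqueness
\begin{equation}\label{flow}
\bu^{t,x}=\bu^{s,\theta}\ \text{ on }[s,T],\qquad\text{where }
\theta=\bu^{t,x}_s,\quad s\ge t .
\end{equation}
We say that \emph{the data converge} if either $(t_n,x_n)\to(t,x)$ in
$[0,T]\times\cX$, or $t_n=t$ and the random data $x_n$ tend to $x$ in every
$L^p$. In the second case processes are considered on $[t,T]$ only. By (a)
and (b), convergence of the data implies $\bu^{t_n,x_n}\to\bu^{t,x}$ in every
$\cC^p$.

\begin{lemma}\label{freeze}
Fix $s$, and let $Y^\theta\in L^2(\Omega)$ depend continuously on the random
datum $\theta$ at time $s$. Suppose that $Y^y$ is independent of $\cF_s$ for
$y\in\cX$, and that $Y^\theta=\sum_j\one_{\{\theta=y_j\}}Y^{y_j}$ when
$\theta$ takes finitely many values $y_j$. Then
$\E[Y^\theta\mid\cF_s]=(\E Y^y)|_{y=\theta}$.
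\end{lemma}

\begin{proof}
The identity is clear when $\theta$ takes finitely many values. Any random
datum is a limit of such data, almost surely and in every $L^p$, and both
sides pass to the limit.
\end{proof}

For a continuous $\chi$ of polynomial growth, the lemma and \eqref{flow} give
the Markov property
\begin{equation}\label{markov}
\E[\chi(\bu^{t,x}_r)\mid\cF_s]=\E\chi(\bu^{s,y}_r)\big|_{y=\bu^{t,x}_s},
\qquad t\le s\le r\le T .
\end{equation}

\section{The boundary control problem}

An \emph{admissible control system} (a.c.s.) is a basis together with a
predictable process $z$ such that $z_s\in\cZ$ almost everywhere on
$\Omega\times[t,T]$. We set $z=0$ before time $t$. The Hamiltonian is
\begin{equation}\label{ham}
\psi(t,x,w)=\inf_{z\in\cZ}\{\lambda(t,x,z)+\ip wz\},\qquad x\in\cX,\ w\in\R^2 .
\end{equation}
A real function on a Hilbert space is of class $\cG^1$ if it is continuous
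and G\^ateaux differentiable, and its derivative in each fixed direction is
continuous.

\begin{assumption}\label{B}
For almost every $(t,\xi)$, the functions $f(t,\xi,\cdot)$ and
$g(t,\xi,\cdot)$ are $C^1$.
\end{assumption}

\begin{assumption}\label{C}
There are constants $C$ and $m$ such that:
\begin{itemize}
\item[(i)] $\lambda$ is measurable and $|\lambda(t,x,z)|\le C(1+|x|)^m$;
\item[(ii)] $\cZ\subset\R^2$ is Borel and $\kappa:=\sup_{z\in\cZ}|z|<\infty$;
\item[(iii)] $\phi$ and, for each $t$, $\psi(t,\cdot,\cdot)$ are of class $\cG^1$;
\item[(iv)] $|\nabla\phi(x)|+|\nabla_x\psi(t,x,w)|\le C(1+|x|)^m$;
\item[(v)] the infimum in \eqref{ham} is attained at exactly one point
$\Gamma(t,x,w)$.
\end{itemize}
\end{assumption}

It follows that $\psi$ is $\kappa$-Lipschitz in $w$ and that
$|\psi|\le C(1+|x|)^m+\kappa|w|$. Also $\Gamma=\nabla_w\psi$, because
$w'\mapsto\psi(t,x,w')-\ip{w'}{\Gamma(t,x,w)}$ is maximal at $w$. Each set
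$\{t:\psi(t,x,w)<c\}$ is the projection of a Borel set, hence Lebesgue
measurable, and $\psi$ is continuous in $(x,w)$. So $\psi$ and $\Gamma$ are
jointly Borel outside a null set of times, which we disregard.

Write
\[
Dv(t,x)=P^*\bG(t,x)^*\nabla v(t,x)=h(t)^*P^*\nabla v(t,x)\in\R^2,
\]
where $\nabla$ acts on $x$. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{HJB}
\partial_tv+\tfrac12\operatorname{Tr}(\bG\bG^*\nabla^2v)
 +\ip{\bA x+\bF}{\nabla v}+\psi(t,x,Dv)=0,\qquad v(T,\cdot)=\phi .
\end{equation}

\begin{definition}
Let $\cG$ be the class of continuous functions $v:[0,T]\times\cX\to\R$,
G\^ateaux differentiable in $x$, such that $\ip{\nabla v(t,x)}{k}$ is
continuous in $(t,x)$ for each $k\in\cX$ and $|\nabla v(t,x)|$ is bounded by
a polynomial in $|x|$. A \emph{mild solution} of \eqref{HJB} is a function
$v\in\cG$ such that, for all $(t,x)$,
\begin{equation}\label{mildHJB}
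v(t,x)=\E\Big[\phi(\bu^{t,x}_T)
 +\int_t^T\psi\big(r,\bu^{t,x}_r,Dv(r,\bu^{t,x}_r)\big)\dd r\Big].
\end{equation}
\end{definition}

\begin{remark}
These are the hypotheses of \cite{BCM}, except that (i) keeps only the growth
bound implied by their local Lipschitz condition on $\lambda$ (outside a null
set of times). Their $\psi$ and $\Gamma$ at $\mathbf w\in\cX$ are ours at
$w=P^*\mathbf w$, so the feedback laws coincide. In the equation printed in
\cite{BCM} the term containing $\bF$ is missing and $\psi$ has the opposite
sign. We regard these as misprints: for $\cZ=\{0\}$, $\lambda=-1$, $\phi=0$,
the printed sign would give $v=T-t$, whereas $J=t-T$.
\end{remark}

For a function $\chi$ of class $\cG^1$ and two points $y,y'$, we write
$[\nabla\chi]=\int_0^1\nabla\chi(y+\alpha(y'-y))\dd\alpha$ for the mean
gradient between them. Thus $\chi(y')-\chi(y)=\ip{[\nabla\chi]}{y'-y}$. All
gradients below are bounded on bounded sets, so $[\nabla\chi]$ is weakly
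continuous in $(y,y')$ by dominated convergence.

\subsection{Switching off the boundary noise}

Fix a basis, and let $\bL$ be the Hilbert space of predictable processes in
$L^2(\Omega\times[0,T];\R^2)$. Let $R:L^2(\Omega)\to\bL$ be the adjoint of
the It\^o integral with respect to $V$:
\begin{equation}\label{R}
\E\Big[Y\int_0^T\ip{a_r}{\mathrm dV_r}\Big]=\E\int_0^T\ip{(RY)_r}{a_r}\dd r,
\qquad a\in\bL .
\end{equation}
Then $\|R\|\le1$. Testing with processes $a$ supported in $(s,T]$ shows that,
on $(s,T]$,
\begin{equation}\label{local}
RY=0\ \text{ if $Y$ is $\cF_s$-measurable},\qquad
R(\one_BY)=\one_BRY\ \text{ if }B\in\cF_s .
\end{equation}
For bounded $\beta\in\bL$ let
$\rho^\beta_s=\exp\big(\int_0^s\ip{\beta}{\mathrm dV}-\frac12\int_0^s|\beta|^2\dd r\big)$.
This martingale has all moments bounded in terms of $\sup|\beta|$, and
$\rho^\beta_T=1+\int_0^T\ip{\rho^\beta\beta}{\mathrm dV}$. Taking
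$a=\rho^\beta\beta$ in \eqref{R} and using
$\rho^\beta_r=\E[\rho^\beta_T\mid\cF_r]$, we get
\begin{equation}\label{gir}
\E Y=\E\Big[\rho^\beta_T\Big(Y-\int_0^T\ip{(RY)_r}{\beta_r}\dd r\Big)\Big].
\end{equation}

The next lemma is the main step. It serves both to solve \eqref{HJB} and to
verify optimality.

\begin{lemma}\label{key}
Under Assumption \ref{A}, let $\bu=\bu^{t,x}$, $v\in\cG$ and
$Y\in L^2(\Omega)$, and let $\ell\in L^2(\Omega\times[t,T])$ be predictable.
If
\[
\E[Y\mid\cF_s]=v(s,\bu_s)+\int_t^s\ell_r\dd r\qquad\text{for every }s\in[t,T],
\]
then $(RY)_s=Dv(s,\bu_s)$ almost everywhere on $\Omega\times[t,T]$.
\end{lemma}

\begin{proof}
Put $Z=RY$. Let $s\in(t,T)$ be a Lebesgue point of $h$ and of
$r\mapsto Z_r\in L^2(\Omega;\R^2)$; almost every $s$ is one. For small
$\varepsilon>0$ set $\sigma=s-\varepsilon$ and $\Delta=V_s-V_\sigma$. We
compute in two ways the limit in $L^1(\Omega)$ of
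\[
Q_\varepsilon=\varepsilon^{-1}\E[v(s,\bu_s)\Delta\mid\cF_\sigma].
\]

By \eqref{R}, $\E[Y\Delta\mid\cF_\sigma]=\E[\int_\sigma^sZ_r\dd r\mid\cF_\sigma]$.
The hypothesis therefore gives
\[
Q_\varepsilon=\varepsilon^{-1}\E\Big[\int_\sigma^sZ_r\dd r
 -\Delta\int_\sigma^s\ell_r\dd r\ \Big|\ \cF_\sigma\Big].
\]
Here $\|\Delta\|_2=\sqrt{2\varepsilon}$, and
$\|\int_\sigma^s\ell_r\dd r\|_2=o(\sqrt\varepsilon)$ by the Cauchy--Schwarz
inequality. Hence $Q_\varepsilon=\E[Z_s\mid\cF_\sigma]+o(1)$. Since $Z$ is
predictable, $Z_s$ is $\cF_{s-}$-measurable, and so $Q_\varepsilon\to Z_s$.

Now let $\hat\bu$ solve the uncontrolled equation on $[\sigma,s]$, starting
from $\bu_\sigma$, with $h$ replaced by $0$. It is determined by $\cF_\sigma$
and the increments of $W$ after $\sigma$, and $\Delta$ is independent of the
$\sigma$-field they generate. Thus
\begin{equation}\label{indep}
\E[v(s,\hat\bu_s)\Delta\mid\cF_\sigma]=0 .
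\end{equation}
The difference $\delta=\bu-\hat\bu$ satisfies
\[
\delta=I^\sigma(0,0,h)+
 I^\sigma\big(\bF(\cdot,\bu)-\bF(\cdot,\hat\bu),\ g(\cdot,\bu)-g(\cdot,\hat\bu),\ 0\big).
\]
On $[\sigma,s]$ the first term is Gaussian, with $L^4$ norm
$O(\sqrt\varepsilon)$. By \eqref{basic}, the second has $L^4$ norm at most
$C\varepsilon^{1/4}\sup_{[\sigma,s]}\|\delta_r\|_4$. So this supremum is
$O(\sqrt\varepsilon)$, and the second term is $O(\varepsilon^{3/4})$.
Moreover
\[
\|I^\sigma(0,0,h)_s-Ph(s)\Delta\|_4^2
 \le C\int_\sigma^s|e^{(s-r)\bA}Ph(r)-Ph(s)|_{HS}^2\dd r=o(\varepsilon),
\]
because $P$ has finite rank and $s$ is a Lebesgue point of the bounded
function $h$. Therefore
\[
\bu_s-\hat\bu_s=Ph(s)\Delta+o(\sqrt\varepsilon)\qquad\text{in }L^4 .
\]
Let $q$ be the mean gradient of $v(s,\cdot)$ between $\hat\bu_s$ and $\bu_s$.
It is bounded in every $L^p$, uniformly in $\varepsilon$. Both $\hat\bu_s$
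and $\bu_\sigma$ tend to $\bu_s$ in probability, and $P^*$ turns weak
convergence into convergence in $\R^2$. So $h(s)^*P^*q-Dv(s,\bu_\sigma)\to0$
in probability, hence in $L^4$. It follows that
\[
v(s,\bu_s)-v(s,\hat\bu_s)=\ip{q}{\bu_s-\hat\bu_s}
 =\ip{Dv(s,\bu_\sigma)}{\Delta}+o(\sqrt\varepsilon)\qquad\text{in }L^2 .
\]
Multiply by $\Delta/\varepsilon$, condition on $\cF_\sigma$ and use
\eqref{indep}. We obtain $Q_\varepsilon=Dv(s,\bu_\sigma)+o(1)$, which tends
to $Dv(s,\bu_s)$ in $L^1$.
\end{proof}

\subsection{Solving the Hamilton--Jacobi--Bellman equation}

\begin{proposition}\label{exist}
Under Assumptions \ref{A}, \ref{B} and \ref{C}, equation \eqref{HJB} has a
mild solution.
\end{proposition}

\begin{proof}
\emph{Step 1: definition of $v$.} Fix a basis. For a datum $(t,x)$, possibly
random, and $Z\in\bL$, put
\[
Y^{t,x}(Z)=\phi(\bu^{t,x}_T)+\int_t^T\psi(r,\bu^{t,x}_r,Z_r)\dd r,\qquad
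\Phi(Z)=\one_{(t,T]}\,R\,Y^{t,x}(Z).
\]
Let $\gamma>0$, and extend elements of $\bL$ by $0$ to negative times. By
\eqref{local}, $\|R\|\le1$ and the Cauchy--Schwarz inequality, for every
$s\le T$,
\[
\E\int_s^T|\Phi(Z)-\Phi(Z')|^2\dd r
 \le\kappa^2\,\E\Big(\int_s^T|Z-Z'|\dd r\Big)^2
 \le\frac{\kappa^2}{\gamma}\,\E\int_s^Te^{\gamma(r-s)}|Z-Z'|^2\dd r .
\]
Multiplying by $2\gamma e^{2\gamma s}$ and integrating over
$s\in(-\infty,T)$ gives
\[
\E\int_0^Te^{2\gamma r}|\Phi(Z)-\Phi(Z')|^2\dd r
 \le\frac{2\kappa^2}{\gamma}\,\E\int_0^Te^{2\gamma r}|Z-Z'|^2\dd r .
\]
So for $\gamma>2\kappa^2$ the map $\Phi$ is a contraction, uniformly in the
datum. Let $Z^{t,x}$ be its fixed point, and let $Y^{t,x}=Y^{t,x}(Z^{t,x})$.

If the data converge and $Z$ is fixed, then $Y^{t_n,x_n}(Z)\to Y^{t,x}(Z)$ in
$L^2$, by Vitali's theorem and the growth bounds on $\phi$ and $\psi$. By
(b), $Z^{t,x}\in\bL$ depends continuously on the datum, and then so does
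$Y^{t,x}\in L^2(\Omega)$. In particular
\[
v(t,x):=\E\,Y^{t,x},\qquad(t,x)\in[0,T]\times\cX,
\]
is continuous.

\smallskip
\emph{Step 2: $v\in\cG$.} Fix $t$ and $x,y\in\cX$. Brackets now denote means
between $(\bu^{t,x},Z^{t,x})$ and $(\bu^{t,y},Z^{t,y})$. The mean
$[\nabla\phi]$ is taken at time $T$. The means $[\partial_uf]$ and
$[\partial_ug]$ are taken pointwise in $\xi$; they are bounded by $L$ and
multiply first components. For $k\in\cX$ let $\eta$ solve
\[
\eta_s=e^{(s-t)^+\bA}k+I^t\big(([\partial_uf]\eta,0),\ [\partial_ug]\eta,\ 0\big)_s .
\]
As for \eqref{mild}, the right side is a contraction of $\cC^p$, uniformly in
$(t,x,y)$. Hence $\eta$ is linear in $k$, with $\|\eta_s\|_p\le C_p|k|$. For
$k=y-x$, uniqueness gives $\eta=\bu^{t,y}-\bu^{t,x}$.

Let $\beta=\one_{(t,T]}[\nabla_w\psi]$, so that $|\beta|\le\kappa$, and
define
\[
\Lambda(t,x,y)k=\E\Big[\rho^\beta_T\Big(\ip{[\nabla\phi]}{\eta_T}
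 +\int_t^T\ip{[\nabla_x\psi]_r}{\eta_r}\dd r\Big)\Big].
\]
This is a linear functional of $k$ with norm at most $C(1+|x|+|y|)^m$. Apply
\eqref{gir} to $Y=Y^{t,y}-Y^{t,x}$. Since $RY=Z^{t,y}-Z^{t,x}$ on $(t,T]$,
the terms containing $Z^{t,y}-Z^{t,x}$ cancel, and we get
\begin{equation}\label{secant}
v(t,y)-v(t,x)=\Lambda(t,x,y)(y-x).
\end{equation}

For fixed $k$, the function $\Lambda(t,x,y)k$ is continuous. Indeed, let
$(t,x,y)$ run along a convergent sequence. By Assumption \ref{B},
$[\partial_uf]$ and $[\partial_ug]$ converge boundedly in measure on
$\Omega\times[0,T]\times[0,1]$. By dominated convergence, (a) and (b), $\eta$
converges in $\cC^p$. By Step 1, $\beta$ converges in $\bL$, so
$\rho^\beta_T$ converges in probability. Every subsequence has a further one
along which, almost everywhere, $[\nabla\phi]$ and $[\nabla_x\psi]$ converge
weakly while $\eta_T$ and $\eta$ converge in norm. Thus the two integrands in
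$\Lambda$ converge in measure. They are bounded in $L^2$, so their integrals
converge.

Taking $y=x+\varepsilon k$ in \eqref{secant} and letting $\varepsilon\to0$,
we find $\ip{\nabla v(t,x)}{k}=\Lambda(t,x,x)k$. Hence $v\in\cG$.

\smallskip
\emph{Step 3: the equation.} Fix $s$, and let $(\cF^s_r)_{r\ge s}$ be the
augmented filtration generated by $\bW_r-\bW_s$. By the martingale
representation theorem, every $Y\in L^2(\cF^s_T)$ is a constant plus the
integral over $(s,T]$ of an $(\cF^s_r)$-predictable process against $\bW$. By
\eqref{R}, $RY$ is the $V$-component of that process. So for a deterministic
datum $(s,y)$ all the iterates $\Phi^n(0)$ are $(\cF^s_r)$-predictable, and
$Y^{s,y}$ is independent of $\cF_s$. If $\theta$ takes finitely many values
$y_j$, then \eqref{local} and uniqueness of the fixed points give
$Y^{s,\theta}=\sum_j\one_{\{\theta=y_j\}}Y^{s,y_j}$. Lemma \ref{freeze} now
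yields $\E[Y^{s,\theta}\mid\cF_s]=v(s,\theta)$ for every random datum
$\theta$.

Let $t\le s$, $x\in\cX$, $\theta=\bu^{t,x}_s$ and
$\ell_r=\psi(r,\bu^{t,x}_r,Z^{t,x}_r)$. By \eqref{flow},
\[
Y^{t,x}=Y^{s,\theta}(Z^{t,x})+\int_t^s\ell_r\dd r .
\]
Applying $R$ and \eqref{local}, we see that $\one_{(s,T]}Z^{t,x}$ is the
fixed point $Z^{s,\theta}$. The first term on the right is therefore
$Y^{s,\theta}$, and
\[
\E[Y^{t,x}\mid\cF_s]=v(s,\bu^{t,x}_s)+\int_t^s\ell_r\dd r .
\]
By Lemma \ref{key}, $Z^{t,x}_r=Dv(r,\bu^{t,x}_r)$ almost everywhere on
$\Omega\times[t,T]$. The definition of $v$ now reads \eqref{mildHJB}.
\end{proof}

\subsection{Synthesis of the optimal control}

We use Girsanov's theorem \cite[Chapter 10]{DZ} in the following form. If
$\beta\in\bL$ is bounded, then $(W,V-\int_0^\cdot\beta\dd r)$ is a
cylindrical Wiener process under the equivalent probability
$\rho^\beta_T\PP$.

\begin{theorem}\label{th:main}
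Let Assumptions \ref{A}, \ref{B} and \ref{C} hold. Then \eqref{HJB} has a
unique mild solution $v$. For every $(t,x)\in[0,T]\times\cX$ and every
a.c.s.\ we have $J(t,x,z)\ge v(t,x)$, with equality if and only if
\begin{equation}\label{feedback}
z_s=\Gamma\big(s,\bu^z_s,Dv(s,\bu^z_s)\big)\qquad
\PP\text{-a.s., for almost every }s\in[t,T].
\end{equation}
There is an a.c.s.\ in which \eqref{feedback} holds. Its state $\bar\bu$ is a
mild solution of the closed loop equation
\[
\mathrm d\bar\bu_s=\big[\bA\bar\bu_s+\bF(s,\bar\bu_s)
 +\bG(s,\bar\bu_s)P\,\Gamma(s,\bar\bu_s,Dv(s,\bar\bu_s))\big]\dd s
 +\bG(s,\bar\bu_s)\dd\bW_s,\quad\bar\bu_t=x,
\]
and, together with its control $\bar z$, forms an optimal pair.
\end{theorem}

\begin{proof}
Let $v$ be any mild solution; one exists by Proposition \ref{exist}. Given an
a.c.s., put $\QQ=\rho^{-z}_T\PP$ and $\tilde V=V+\int_0^\cdot z\dd r$. On the
basis with probability $\QQ$ and noise $(W,\tilde V)$, the process
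$\bu=\bu^z$ is the uncontrolled solution $\bu^{t,x}$. Moreover
$\mathrm d\PP/\mathrm d\QQ$ is the exponential $\rho^z_T$ of that basis. Let
\[
\ell_r=\psi(r,\bu_r,Dv(r,\bu_r)),\qquad Y=\phi(\bu_T)+\int_t^T\ell_r\dd r .
\]
By \eqref{markov} and \eqref{mildHJB},
$\E^\QQ[Y\mid\cF_s]=v(s,\bu_s)+\int_t^s\ell_r\dd r$. Lemma \ref{key} and
\eqref{gir}, both applied on the new basis, give
\[
v(t,x)=\E^\QQ Y=\E^\PP\Big[Y-\int_t^T\ip{Dv(r,\bu_r)}{z_r}\dd r\Big].
\]
Subtracting this from the cost, we obtain
\begin{equation}\label{fund}
J(t,x,z)-v(t,x)=\E^\PP\!\int_t^T\!\big[\lambda(r,\bu_r,z_r)
 +\ip{Dv(r,\bu_r)}{z_r}-\psi(r,\bu_r,Dv(r,\bu_r))\big]\dd r .
\end{equation}
The integrand is nonnegative by \eqref{ham}. By Assumption \ref{C}(v) it
vanishes exactly where $z_r=\Gamma(r,\bu_r,Dv(r,\bu_r))$. This proves the
inequality and the characterization of equality.

Conversely, take any basis, with probability $\QQ$ and noise $(W,\tilde V)$.
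Put $\bar\bu=\bu^{t,x}$ and
$\bar z_s=\one_{(t,T]}(s)\,\Gamma(s,\bar\bu_s,Dv(s,\bar\bu_s))$, a bounded
predictable process. With $\PP=\rho^{\bar z}_T\QQ$ and
$V=\tilde V-\int_0^\cdot\bar z\dd r$ we obtain an a.c.s.\ whose state is
$\bar\bu$. It satisfies \eqref{feedback} by construction, so $\bar\bu$ solves
the closed loop equation and $J(t,x,\bar z)=v(t,x)$.

We have shown that every mild solution equals the minimum of $J$ over all
admissible control systems. The mild solution is therefore unique.
\end{proof}

\end{document}
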